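# Hyperbolically Discounted Aggregation: Equilibrium Finding beyond Hypomonotonicity in Multiplayer Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper removes the hypomonotonicity assumption from the convergence theory of discounted aggregation in multiplayer partially observable stochastic games (POSGs). Lu et al. (2025) prove that Divergence-Regularized Discounted Aggregation (DRDA) converges linearly in continuous time when its regularization parameter $\epsilon$ exceeds a hypomonotonicity constant $\lambda$. They leave multi-round convergence open. We divide the discount on each past action value by its age and call the resulting algorithm hyperbolic DRDA (H-DRDA). Single-round H-DRDA converges linearly in discrete time under a condition on only the *real* eigenvalues of the game Jacobian along a single path. The game may have multiple equilibria. Global convergence follows for all $\epsilon$ above a threshold $\chi_*\le\lambda/2$, and no choice of discount weights lowers this threshold. We further give conditions under which multi-round H-DRDA, with rounds of fixed length, converges to an exact Nash equilibrium (NE) at a linear rate. In multiplayer matching pennies, where DRDA is unstable at small $\epsilon$, the threshold is zero and these conditions hold from every full-support initial policy.

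## 1 INTRODUCTION

POSGs give a common language for normal-form games (NFGs), extensive-form games, and Markov games (MGs). For learning in such games, one would like a rule that uses only action values and converges in the last iterate. Most guarantees of this kind need zero-sum, monotone, or related structure. This includes results on regularization and moving base policies (Perolat et al., 2021; Sokota et al., 2023), as well as recent results for networked zero-sum MGs (Ma, 2026) and harmonic games (Lazarsfeld et al., 2026).

Exponentially discounted learning (Leslie & Collins, 2005) tolerates some failure of monotonicity. Gao & Pavel (2021) prove its convergence in $\lambda$-hypomonotone NFGs for $\epsilon>\lambda$, and Wang (2026) gives spectral certificates for affine logit systems. Lu et al. (2025) introduce DRDA and obtain a linear rate in POSGs for $\epsilon>\lambda$. Their equilibrium gap is proportional to $\epsilon$, so a single round has no guarantee of high accuracy unless the game is almost monotone. Their multi-round theorem assumes that the rounds converge.

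Memory can stabilize equilibria that defeat first-order uncoupled dynamics (Hart & Mas-Colell, 2003). Shamma & Arslan (2005) and Toonsi & Shamma (2025) prove local results with controllers tuned to the game, and Abdelraouf et al. (2026) study the limits of this approach. Leslie & Collins (2003) use player-dependent time scales. Closest in mechanism to this paper, power-law memory enlarges the stability region of a linear system (Matignon, 1996), and Lubashevsky & Kanemoto (2010) study its linear stability in rock-paper-scissors. Designing averaging weights through complex analysis is classical for linear iterations (Niethammer & Varga, 1983), and related averaging is used for local stabilization (Dmitrishin et al., 2015). We prove a nonlinear, nonlocal statement: hyperbolic discounting makes the players follow the logit homotopy, which Turocy (2005) follows by centralized computation.

The contributions are as follows.

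- We prove linear last-iterate convergence of single-round H-DRDA under a path condition, without hypomonotonicity or uniqueness (Theorem 1). On convex regions with nonempty interior, the hypotheses of Lu et al. imply this condition even for $\epsilon>\lambda/2$ (Proposition 1).
- We determine the exact regularization threshold for discounted aggregation with arbitrary weights, and show that H-DRDA attains it globally (Theorem 2).
- We prove linear convergence of multi-round H-DRDA to an exact NE, possibly on the boundary, without a rest-point oracle (Theorem 3).
- We show that changing the discount is necessary, and that every discount can require a time scale exponential in the number of players (Section 5, Theorem 4).

## 2 PRELIMINARIES

### 2.1 PARTIALLY OBSERVABLE STOCHASTIC GAME

We consider a finite $n$-player general-sum POSG with horizon $T$ and discount factor $\gamma$. Either $T<\infty$ and the players have perfect recall, or the game is an MG with $T=\infty$, $\gamma<1$, and stationary policies. A *decision point* $x$ is an information set in the first case and a player-state pair in the second. Histories that are impossible under every policy are discarded.

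### 2.2 BASIC CONCEPTS & NOTATIONS

**Policy & Advantage value.** A joint policy $\pi\in\Pi$ gives a distribution $\pi(x)$ at each decision point. For $\pi$ of full support and $x$ belonging to player $i$, define

$$v(\pi)(x,a)=\sum_{h\in x}\Pr(h\mid x,\pi)\,\big(Q^i_\pi(h,a)-V^i_\pi(h)\big).$$

In an MG this is the usual advantage at a state. We regard $v(\pi)$ as a vector in $\mathbb R^d$. Note that $\langle\pi(x),v(\pi)(x)\rangle=0$.

**NashConv.** With $u^i$ the utility of player $i$, let $\mathrm{NashConv}(\pi)=\sum_i\max_{\mu^i}\{u^i(\mu^i,\pi^{-i})-u^i(\pi)\}$. It vanishes exactly at an NE.

**Choice map & Rest point.** For $\epsilon>0$ and a full-support base policy $\pi_{base}$, set

$$\sigma(y)(x,a)\propto\pi_{base}(x,a)\,e^{y(x,a)/\epsilon},\qquad F(y)=v(\sigma(y)).$$

A *rest point* is a score $y_r$ with $F(y_r)=y_r$.

The map $F$ is smooth and bounded, with bounded first and second derivatives. For MGs this holds because $v$ is rational without poles on $\Pi$. For a finite horizon, $Q-V$ is polynomial in $\pi$, and the beliefs are a softmax of the functions $\log\Pr(h\mid\sigma(y))$, whose first and second derivatives are bounded.

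### 2.3 DRDA & HYPOMONOTONICITY

Single-round DRDA is the ODE $\dot y=F(y)-y$. A game is *$\lambda$-hypomonotone* on a policy set, for $\lambda\ge0$, if

$$\langle\pi-\pi',v(\pi)-v(\pi')\rangle\le\lambda\|\pi-\pi'\|_2^2\tag{1}$$

on that set. The inner product and its norm may give each decision point a fixed positive weight.

Theorem 2 of Lu et al. (2025) concerns a compact, positively invariant set $\Omega$ containing a rest point. If (1) holds on $\sigma(\Omega)$ and $\epsilon>\lambda$, the policy converges linearly from every $y_0\in\Omega$.

## 3 HYPERBOLICALLY DISCOUNTED AGGREGATION

### 3.1 SINGLE-ROUND H-DRDA

**Definition 1.** *A **discount** is a real, absolutely summable sequence $(w_k)_{k\ge1}$ with sum $1$. With $W_t=\sum_{k\le t}w_k$, it generates the scores and policies*

$$y_t=(1-W_t)\,y_0+\sum_{k=1}^t w_k\,v(\pi_{t-k}),\qquad \pi_t=\sigma(y_t).\tag{2}$$

***Single-round H-DRDA** with parameter $q\in(0,1)$ uses*

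$$w_k=\frac{q^k}{k\Lambda},\qquad \Lambda=\log\frac1{1-q}.\tag{3}$$

The discrete-time DRDA of Lu et al. with step size $\eta$ is (2) with $w_k=\eta(1-\eta)^{k-1}$. The weights (3) are the average of these weights when $\eta$ is log-uniform on $[1-q,1]$. The rest points are unchanged. All players use the same weights, and each player uses only their own advantage values, evaluated once per iteration.

### 3.2 MULTI-ROUND H-DRDA

Following Perolat et al. (2021) and Lu et al. (2025), we repeatedly replace the base policy.

**Definition 2.** ***Multi-round H-DRDA** with parameters $(\epsilon,q,M)$ starts from a full-support base policy $\pi_{init}$. Each round runs $M$ iterations of H-DRDA from $y_0=0$ and passes $\pi_M$ to the next round as its base policy.*

## 4 THEORETICAL ANALYSIS

We first introduce the condition that replaces hypomonotonicity, and then treat single and multiple rounds. The proofs are in Appendix B.

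### 4.1 ADMISSIBLE PATHS

Let $\Sigma(\pi)$ be block diagonal with blocks $\operatorname{diag}\pi(x)-\pi(x)\pi(x)^\top$. Let $J(\pi)=Dv(\pi)\Sigma(\pi)$ be the Jacobian of $v$ with respect to the logits, so that $DF(y)=J(\sigma(y))/\epsilon$. For full-support policies, define

$$\chi(\pi)=\text{the largest real eigenvalue of }J(\pi),\qquad\chi_*=\sup_\pi\chi(\pi).$$

Since $\Sigma(\pi)$ is singular, $\chi(\pi)\ge0$. Nonreal eigenvalues are ignored, however large their real parts.

**Definition 3.** *An **admissible path** from $y_0$ is a continuous map $p:[0,1]\to\mathbb R^d$ such that, for all $\tau$,*

$$p(\tau)=(1-\tau)y_0+\tau F(p(\tau)),\qquad \tau\,\chi(\sigma(p(\tau)))<\epsilon .$$

The path starts at $y_0$ and ends at a rest point. For $y_0=0$, it is the branch of agent logit equilibria (McKelvey & Palfrey, 1998) with prior $\pi_{base}$ and inverse temperature $\tau/\epsilon$. Nothing is required away from this curve.

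**Proposition 1.** *Let $\Omega$ be closed and convex with nonempty interior, and let (1) hold on $\sigma(\Omega)$. Then $\chi\le\lambda/2$ on $\sigma(\Omega)$. In particular, global hypomonotonicity gives $\chi_*\le\lambda/2$. If $\Omega$ is also compact and positively invariant for DRDA, and $\epsilon>\lambda/2$, then every $y_0\in\Omega$ has an admissible path.*

### 4.2 CONVERGENCE OF SINGLE-ROUND H-DRDA

Fix any norm on $\mathbb C^d$ and its operator norm. Given an admissible path, write $A_\tau=DF(p(\tau))$. Admissibility says that $I-sA_\tau$ is invertible for $0\le s\le\tau$. By the implicit function theorem $p$ is $C^1$, so the following constants are finite:

$$\kappa=\max_{0\le s\le\tau\le1}\|(I-sA_\tau)^{-1}\|,\qquad L=\max\{1,\max_\tau\|A_\tau\|\},\qquad P=\max_\tau\|p'(\tau)\|.$$

Let $L_2$ be a Lipschitz constant of $DF$.

**Theorem 1.** *Let $\epsilon>0$, let $p$ be an admissible path from $y_0$, and put $y_r=p(1)$. If*

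$$\Lambda\ge120\,\kappa L\max\{1,\kappa\sqrt{L_2P}\},\tag{4}$$

*then single-round H-DRDA satisfies, for every $t\ge0$,*

$$\|y_t-p(W_t)\|\le\frac{16\kappa^2L^2P}{\Lambda^2}\,q^{t/4},\qquad\|y_t-y_r\|\le2P\,q^{t/4}.$$

*Moreover, $P\le\kappa e^{\kappa L}\|y_0-y_r\|$.*

The generating function of (3) maps the unit disk into a neighborhood of $[0,1]$ of width $O(1/\Lambda)$, which explains why only real eigenvalues matter. A contour integral turns this into a bound on the response of the linearized dynamic. Each doubling of time advances the path parameter by only $O(1/\Lambda)$, and this lets an induction control the nonlinear error for all time.

To state the converse, call a rest point *$\rho$-stable* under a discount, for $\rho\in(0,1)$, if there is $C$ with $\|y_t-y_r\|\le C\rho^t\|y_0-y_r\|$ for all $t$ and all $y_0$ near $y_r$.

**Theorem 2.** *The following statements hold in every game of Section 2.1.*

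*(a) A rest point $y_r$ is $\rho$-stable for some $\rho$ and some discount if and only if $\chi(\sigma(y_r))<\epsilon$. In that case H-DRDA works for all $q$ close to $1$.*

*(b) If $\epsilon>\chi_*$, each base policy has a unique rest point $y_r$. For each base policy and each bounded set of initial scores, there is $C$ such that, for all $q$ close to $1$, H-DRDA satisfies $\|y_t-y_r\|\le Cq^{t/4}\|y_0-y_r\|$ on that set.*

*(c) If $\epsilon<\chi_*$, some base policy has a rest point that is not $\rho$-stable for any $\rho$ or any discount.*

The necessity in (a) is a relative of the odd-number limitation in delayed feedback control (Ushio, 1996).

### 4.3 RELATIONSHIP TO NASH EQUILIBRIUM

Lu et al. prove the next bound under a uniqueness or concavity assumption. A standard performance-difference argument shows that neither is needed.

**Lemma 1.** *Every rest point satisfies $\mathrm{NashConv}(\sigma(y_r))\le\epsilon n\log\mathcal K\sum_{t<T}\gamma^t$, where $\mathcal K=\max_{x,a}1/\pi_{base}(x,a)$.*

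Thus a single round reaches any desired accuracy whenever $\chi_*=0$. For exact convergence, we use a nondegeneracy condition at the limit.

Given $\pi_*\in\Pi$, choose an action $a_x$ in the support of each $\pi_*(x)$. Near $\pi_*$, use the coordinates

$$\xi(x,a)=\log\frac{\pi(x,a)}{\pi(x,a_x)}-\log\frac{\pi_*(x,a)}{\pi_*(x,a_x)},\qquad m(x,a)=\frac{\pi(x,a)}{\pi(x,a_x)}.$$

Here $\xi$ is indexed by supported actions $a\ne a_x$, and $m$ by unsupported actions. Let $g(\xi,m)$ and $g^\circ(\xi,m)$ collect the differences $v(\pi)(x,a)-v(\pi)(x,a_x)$ over these two index sets.

**Definition 4.** *The policy $\pi_*$ is **regular** if $v$ has a $C^2$ extension near $\pi_*$, $g(0,0)=0$, every entry of $g^\circ(0,0)$ is negative, and $G=\partial_\xi g(0,0)$ has no eigenvalue in $[0,\infty)$.*

The extension exists in all NFGs and MGs. Under imperfect information, it exists whenever no decision point is made unreachable by the other players' policies in $\pi_*$. The remaining conditions are the usual quasi-strictness and nonsingularity, together with the absence of positive eigenvalues.

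**Theorem 3.** *Suppose that a continuous curve $(\pi^\beta)_{\beta\ge0}$ satisfies*

$$\pi^\beta(x,a)\propto\pi_{init}(x,a)\,e^{\beta v(\pi^\beta)(x,a)},\qquad\beta\,\chi(\pi^\beta)<1,$$

*and tends to a regular policy $\pi_*$ as $\beta\to\infty$. Then $\pi_*$ is an NE. Choose, in this order, any sufficiently small $\epsilon$, any $q$ sufficiently close to $1$, and any sufficiently large $M$. Then there is $C$ such that, after $N$ iterations in total, the policy of multi-round H-DRDA is within $C\,2^{-N/M}$ of $\pi_*$.*

*The hypothesis holds for every full-support $\pi_{init}$ if $\chi_*=0$ and the game has a unique NE, which is regular.*

## 5 EXAMPLES

### 5.1 MULTIPLAYER MATCHING PENNIES

Consider the $n$-player version of Jordan's (1993) game, with $n\ge3$. The actions are $\pm1$, and the payoffs are $u^i=a^ia^{i+1}$ for $i<n$ and $u^n=-a^na^1$. Let $b_i$ be the mean action of player $i$. At an NE, one nonzero $b_i$ would force signs around the ring and give a contradiction. So the uniform policy is the only NE.

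The matrix $J$ annihilates scores that are constant for each player. Modulo these, it is a cyclic matrix with entries $\pm(1-b_{i+1}^2)$, exactly one of them negative. Its nonzero eigenvalues are therefore the solutions of

$$\mu^n=-\prod_i(1-b_i^2).\tag{5}$$

None is positive. Hence $\chi_*=0$ and the NE is regular. Theorem 2(b) applies for **every** $\epsilon>0$, and Theorem 3 applies from **every** full-support initial policy.

The original DRDA behaves differently. Under the uniform base policy, its Jacobian at the rest point has the eigenvalue $e^{\mathrm i\pi/n}/\epsilon-1$. Thus the ODE and all its Euler discretizations are unstable for $\epsilon<\cos(\pi/n)$.

For $n\ge5$ and $\epsilon\ge\cos(\pi/n)$, the map from base policy to rest-point policy is unstable instead. At the NE it has the eigenvalue $\epsilon/(\epsilon-e^{\mathrm i\pi/n})$, whose modulus exceeds $1$ because $2\epsilon\cos(\pi/n)>1$. So for $n\ge5$, every $\epsilon$ leaves one of the two loops of the original multi-round DRDA unstable at the NE.

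### 5.2 MULTIPLE EQUILIBRIA

Add two players who play a separate coordination game with common payoff $aa'$, both starting from log-odds $z_0>0$. Their branch is the positive solution of $z=z_0+2\beta\tanh(z/2)$, with eigenvalues $\pm\operatorname{sech}^2(z/2)$. Concavity gives

$$\beta\operatorname{sech}^2(z/2)\le2\beta\tanh(z/2)/z<1,$$

and $z\to\infty$ as $\beta\to\infty$. The combined game has three NEs and $\chi_*=1$. Theorems 1 and 3 still apply for arbitrarily small $\epsilon$, so the path condition is strictly weaker than the global threshold.

### 5.3 COST OF STABILIZATION

Condition (4) can make the time scale $1/(1-q)=e^\Lambda$ very long. The next theorem shows that an exponential cost cannot be avoided by other weights.

**Theorem 4.** *Take the game of Section 5.1 and $\epsilon\in(0,1)$. If one discount makes the rest point $\rho$-stable for every base policy, then*

$$\log\frac1{1-\rho}\ge\frac n{4\pi}\log\frac1\epsilon .$$

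*H-DRDA achieves this stability with $\log\frac1{1-\rho}\le61n/\epsilon+\log4$. For fixed $\epsilon$, its exponent therefore has the optimal order in $n$.*

## 6 CONCLUSION

The threshold for discounted aggregation is set by the real spectrum of the game Jacobian, and hyperbolic discounting attains it (Theorem 2). From a given start, convergence needs the spectral condition along only one path (Theorem 1). Multiple rounds then reach a regular NE at a linear rate (Theorem 3).

**Limitation & Future work.** The guarantees concern modified weights and exact advantage values, and a direct implementation stores all values from the current round. The parameters depend on the game and the initialization, and the rates can be very slow. Theorem 3 excludes nonisolated equilibria, which are common under imperfect information, although Theorems 1 and 2 and Lemma 1 allow them. Optimality in Theorems 2 and 4 is within the family (2).

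## A AUXILIARY RESULTS

Throughout this appendix, $w$ is the discount (3).

### A.1 RELATED TO THE WEIGHTS

**Lemma 2.** *For $\Lambda\ge3$ and $t\ge0$,*

$$\sum_{\substack{1\le j,k\le t\\ j+k>t}}\frac1{jk}\le2,\qquad\sum_{k\ge1}\frac{q^{k/4}}{k\Lambda}\le\frac32,\qquad1-W_t\le q^t.$$

*Proof.* Let $H_t=\sum_{j\le t}1/j$. Passing from $t-1$ to $t$ in the first sum adds the pairs with $\max(j,k)=t$, of total $2H_{t-1}/t+1/t^2$. It removes the pairs with $j+k=t$, of total $2H_{t-1}/t$. The sum therefore equals $\sum_{j\le t}j^{-2}\le2$.

The second sum is $-\log(1-q^{1/4})/\Lambda\le1+(\log4)/\Lambda$. The last bound follows from $w_{t+k}\le q^tw_k$. $\square$

### A.2 RELATED TO THE LINEARIZED DYNAMIC

Write $\hat w(\zeta)=\sum_kw_k\zeta^k$. For a square matrix $A$, define matrices $R_k$ by the formal series $\sum_{k\ge1}R_k\zeta^k=\hat w(I-\hat wA)^{-1}$. Comparing power series gives the implication

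$$e_t=\delta_t+\sum_{k=1}^tw_k(Ae_{t-k}+\nu_{t-k})\ \ \forall t\quad\Longrightarrow\quad e_t=\delta_t+\sum_{k=1}^tR_k(A\delta_{t-k}+\nu_{t-k}).\tag{6}$$

**Lemma 3.** *Fix $k\ge1$ and $\kappa,L\ge1$. Suppose that $\|A\|\le L$, that $\|(I-sA)^{-1}\|\le\kappa$ for $s\in[0,W_k]$, and that $\Lambda\ge120\kappa L$. Then*

$$\|R_k-w_k(I-W_kA)^{-2}\|\le\frac{120\kappa^3L\,q^{k/2}}{k\Lambda^2},\qquad\|R_k\|\le\frac{2\kappa^2q^{k/2}}{k\Lambda}.$$

*Proof.* We use a keyhole contour, as in singularity analysis (Flajolet & Odlyzko, 1990). Put $Z=\min\{k,1/(1-q)\}$ and $r=1/(2Z)$. Since $q^j\ge1-j(1-q)$,

$$\log Z-1\le\sum_{j\le Z}\Big(\frac1j-(1-q)\Big)\le\Lambda W_k\le\min\{1+\log k,\Lambda\}\le1+\log Z .$$

Thus $|\Lambda W_k-\log(1/r)|\le2$. Define

$$\ell(u)=-\frac{\log(1-u)}\Lambda,\qquad\mathcal D=\{u:|u|<2,\ |1-u|>r\}\setminus[1,2).$$

On $\mathcal D$ and its boundary, including both sides of the slit, we have $\operatorname{Re}\Lambda\ell\in[-\log3,\Lambda W_k+2]$ and $|\operatorname{Im}\Lambda\ell|\le\pi$. Therefore

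$$\operatorname{dist}(\ell(u),[0,W_k])\le\frac4\Lambda,\qquad|\ell(u)-W_k|\le\frac{4+\log(|1-u|/r)}\Lambda .$$

By the first inequality and a Neumann series, $X(u)=(I-\ell(u)A)^{-1}$ exists there and has norm at most $2\kappa$. Let $Y=(I-W_kA)^{-1}$. The matrices $X$ and $Y$ commute, and $X-Y=(\ell-W_k)XAY$. Hence $\|X^2-Y^2\|\le6\kappa^3L|\ell-W_k|$.

We have $\hat w(\zeta)=\ell(q\zeta)$, and the derivative of $\ell X$ is $X^2/(\Lambda(1-u))$. Cauchy's formula gives

$$R_k=\frac{w_k}{2\pi\mathrm i}\oint_{\partial\mathcal D}\frac{X(u)^2\,du}{(1-u)u^k},\qquad\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\frac{du}{(1-u)u^k}=1 .$$

Consequently,

$$\|R_k-w_kY^2\|\le\frac{6\kappa^3Lw_k}\Lambda\cdot\frac1{2\pi}\oint_{\partial\mathcal D}\frac{4+\log(|1-u|/r)}{|1-u|\,|u|^k}\,|du| .$$

We bound the last factor in three parts.

- The small circle contributes at most $4(1-r)^{-k}\le8q^{-k/2}$. Indeed, either $r=1/(2k)$ and $(1-r)^k\ge1/2$, or $1-r=(1+q)/2\ge\sqrt q$.
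- Since $(1+x)^k\ge kx$ and $kr\ge1/2$, the two sides of the slit contribute at most $\frac1\pi\int_r^\infty\frac{4+\log(x/r)}{kx^2}dx=\frac5{\pi kr}\le4$.
- The large circle contributes at most $2^{1-k}(4+\log 6k)\le6$.

The total is at most $18q^{-k/2}$, which proves the first bound. The second follows from $\|Y\|\le\kappa$ and $\Lambda\ge120\kappa L$. $\square$

## B OMITTED PROOFS

### B.1 PROOF OF PROPOSITION 1

*Proof.* Differentiating (1) at an interior score gives $\langle\Sigma z,Jz\rangle\le\lambda\|\Sigma z\|_2^2$ for all $z\in\mathbb R^d$. By continuity this holds on all of $\Omega$. The absolute row sums of $\Sigma$ are $2\pi(x,a)(1-\pi(x,a))\le1/2$, which gives the standard bound $0\preceq\Sigma\preceq I/2$.

Suppose $Jz=\mu z$ with $\mu>0$ and $z\ne0$ real. Then $\Sigma z\ne0$, and

$$\mu\langle z,\Sigma z\rangle\le\lambda\|\Sigma z\|_2^2\le\tfrac\lambda2\langle z,\Sigma z\rangle .$$

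Hence $\mu\le\lambda/2$.

Now let $\Omega$ be compact and invariant. For each $\tau$, the field $\Psi(y)=\tau(F(y)-y)+(1-\tau)(y_0-y)$ lies in the tangent cone of $\Omega$ at $y$. By Brouwer's theorem, $y\mapsto\operatorname{Proj}_\Omega(y+\Psi(y))$ has a fixed point. At that point $\Psi$ also lies in the normal cone, so it vanishes.

Two zeros $y,y'\in\Omega$, with policies $\pi,\pi'$, satisfy $y-y'=\tau(v(\pi)-v(\pi'))$. At each decision point, $\langle\pi-\pi',y-y'\rangle$ is $\epsilon$ times the symmetrized KL divergence. Use Pinsker's inequality and the bound $\|z\|_1^2\ge2\|z\|_2^2$ for vectors with zero sum. This gives

$$2\epsilon\|\pi-\pi'\|_2^2\le\langle\pi-\pi',y-y'\rangle\le\lambda\|\pi-\pi'\|_2^2 .$$

So $\pi=\pi'$ and $y=y'$. The unique zero $p(\tau)$ has a closed graph and takes values in a compact set, so it is continuous. It is admissible by the first part. $\square$

### B.2 PROOF OF THEOREM 1

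*Proof.* Put $p_t=p(W_t)$, $e_t=y_t-p_t$, and $E=16\kappa^2L^2P/\Lambda^2$. Condition (4) gives $E\le P$ and $8\kappa^2L_2E\le1$. Since $p_t=(1-W_t)y_0+W_tF(p_t)$,

$$e_t=\delta_t+\sum_{k=1}^tw_k\big(F(y_{t-k})-F(p_{t-k})\big),\qquad\delta_t=\sum_{k=1}^tw_k\big(F(p_{t-k})-F(p_t)\big).$$

The map $F\circ p$ is $LP$-Lipschitz. By Lemma 2,

$$\|\delta_t\|\le LP\sum_{k=1}^tw_k(W_t-W_{t-k})=LP\sum_{\substack{j,k\le t\\ j+k>t}}w_jw_k\le\frac{2LP}{\Lambda^2}\,q^t .$$

We prove $\|e_t\|\le Eq^{t/4}$ by induction, starting from $e_0=0$. Fix $t\ge1$ and set $A=DF(p_t)$. For every $j$, put $\nu_j=F(y_j)-F(p_j)-Ae_j$, so that the premise of (6) holds. For $j<t$, the induction hypothesis yields

$$\|\nu_j\|\le L_2\big(\|e_j\|+\|p_j-p_t\|\big)\|e_j\|\le L_2\big(E+P(W_t-W_j)\big)Eq^{j/4}.$$

Lemma 3 applies to $A$ for every $k\le t$, because $W_k\le W_t$. With Lemma 2 it gives

$$\sum_{k=1}^t\|R_k\|q^{-k/4}\le3\kappa^2,\qquad\sum_{k=1}^t\|R_k\|q^{-k/4}(W_t-W_{t-k})\le\frac{4\kappa^2}{\Lambda^2}.$$

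Substituting into (6), we obtain

$$q^{-t/4}\|e_t\|\le\frac{2LP}{\Lambda^2}(1+3\kappa^2L)+L_2E\Big(3\kappa^2E+\frac{4\kappa^2P}{\Lambda^2}\Big)\le\frac E2+4\kappa^2L_2E^2\le E .$$

This completes the induction. The second claim follows from $E\le P$ and $\|p_t-y_r\|\le P(1-W_t)\le Pq^t$.

Finally, let $f(\tau)=F(p(\tau))-y_0$. Differentiating the path equation gives $p'=(I-\tau A_\tau)^{-1}f$. Hence $\|p'\|\le\kappa\|f\|$ and $\|f'\|\le\kappa L\|f\|$. Since $f(1)=y_r-y_0$, Grönwall's inequality gives $P\le\kappa e^{\kappa L}\|y_0-y_r\|$. $\square$

### B.3 PROOF OF THEOREM 2

*Proof.* (a) Suppose $\chi(\sigma(y_r))<\epsilon$. For $y_0=y_r$, the constant path is admissible. By the implicit function theorem and compactness of $[0,1]$, every nearby $y_0$ has an admissible path ending at $y_r$. As $y_0\to y_r$, the constants $\kappa$ and $L$ tend to their values $\kappa_r$ and $L_r$ for the constant path, and $P\to0$. Theorem 1 therefore gives $q^{1/4}$-stability whenever

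$$\Lambda>120\,\kappa_rL_r.\tag{7}$$

Conversely, suppose $y_r$ is $\rho$-stable under some discount. Let $\alpha$ be any eigenvalue of $DF(y_r)$. At $y_0=y_r$, the derivative $\partial y_t/\partial y_0$ multiplies a corresponding eigenvector by a scalar $c_t$, where

$$c_t=1-W_t+\alpha\sum_{k=1}^tw_kc_{t-k}.$$

Stability implies $c_t=O(\rho^t)$. Thus $\psi(\zeta)=(1-\zeta)\sum_tc_t\zeta^t$ is analytic for $|\zeta|<1/\rho$. On the unit disk,

$$\psi\,(1-\alpha\hat w)=1-\hat w.\tag{8}$$

If $\alpha=1$, then $c_t\equiv1$, a contradiction. If $\alpha>1$, then $\hat w(0)=0$ and $\hat w(1)=1$ give some $\zeta\in(0,1)$ with $\hat w(\zeta)=1/\alpha$, contradicting (8). Hence $\chi(\sigma(y_r))<\epsilon$.

(b) For each $\tau\in[0,1]$, the map $y\mapsto y-\tau F(y)$ has an invertible derivative everywhere. It is proper because $F$ is bounded. By Hadamard's theorem, a proper $C^1$ self-map of $\mathbb R^d$ with everywhere invertible derivative is a diffeomorphism.

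The rest point is therefore unique, and the path equation has a unique solution, which is continuous in $(\tau,y_0)$. These paths are admissible. By compactness, $\kappa$, $L$ and $P$ are bounded over bounded sets of initial scores. Apply Theorem 1.

(c) Choose $\pi$ with $\chi(\pi)>\epsilon$, and take $\pi_{base}\propto\pi\,e^{-v(\pi)/\epsilon}$. Then $v(\pi)$ is a rest point with policy $\pi$. Apply (a). $\square$

### B.4 PROOF OF LEMMA 1

*Proof.* Let $\pi=\sigma(y_r)$. The rest-point equation and $\langle\pi(x),v(\pi)(x)\rangle=0$ give

$$v(\pi)(x,a)=\epsilon\log\frac{\pi(x,a)}{\pi_{base}(x,a)}-\epsilon D_{\rm KL}\big(\pi(x)\,\|\,\pi_{base}(x)\big)\le\epsilon\log\mathcal K .$$

The performance-difference identity (Kakade & Langford, 2002; Lu et al., 2025, Lemma 6) states that

$$u^i(\mu^i,\pi^{-i})-u^i(\pi)=\mathbb E_{\mu^i,\pi^{-i}}\sum_{t<T}\gamma^t\big(Q^i_\pi(h_t,a^i_t)-V^i_\pi(h_t)\big).$$

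By perfect recall, player $i$'s own action probabilities cancel in the conditional law of $h_t$ given $(x^i_t,a^i_t)$. Each advantage may therefore be replaced by $v(\pi)(x^i_t,a^i_t)$. In an MG this replacement is immediate. Now sum the bound over times and players. $\square$

### B.5 PROOF OF THEOREM 3

*Proof.* Lemma 1 gives $\mathrm{NashConv}(\pi^\beta)=O(1/\beta)$, so $\pi_*$ is an NE by continuity. We use maximum norms and ignore any empty block of coordinates.

**A neighborhood independent of the parameters.** Choose $r,\Delta,C_1>0$ such that, whenever $\|\xi\|,\|m\|\le r$,

$$\|g(\xi,m)-G\xi\|\le C_1(\|\xi\|^2+\|m\|),\qquad g^\circ(\xi,m)\le-\Delta .$$

Since $G$ has no eigenvalue in $[0,\infty)$, we have $\|(I-sG)^{-1}\|=O(1/(1+s))$ for $s\ge0$. Define

$$\Gamma=1+\int_0^\infty\|(I-sG)^{-2}\|\,ds,\qquad B=2+\Gamma\|G\|,\qquad c=\max\{1,8\Gamma C_1\},$$

$$\theta(\pi)=\max\{\|\xi\|,c\|m\|\},\qquad\theta_0=\min\Big\{\frac rB,\frac1{8\Gamma C_1B^2}\Big\}.$$

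**Choice of parameters.** All sufficiently small $\epsilon$ satisfy

$$\|(I-G/\epsilon)^{-1}\|\le\tfrac1{16},\qquad e^{-\Delta/(2\epsilon)}\le\tfrac12,\qquad\theta(\pi^{1/\epsilon})\le\tfrac12\theta_0 .$$

Fix such an $\epsilon$, and let $R_k$ correspond to $A=G/\epsilon$. By Lemmas 2 and 3,

$$\sum_k\|R_k\|\le\sum_kw_k\|(I-W_kA)^{-2}\|+O(1/\Lambda).$$

The sum on the right is a Riemann sum of mesh at most $1/\Lambda$. As $q\to1$, it tends to $\int_0^1\|(I-sA)^{-2}\|ds\le\epsilon(\Gamma-1)$. Hence $\sum_k\|R_k\|\le\epsilon\Gamma$ for all $q$ close to $1$.

Evaluating the defining identity of $R_k$ at $\zeta=1$ now gives $\sum_kR_k=(I-A)^{-1}$. Thus $D_t=I+\sum_{k\le t}R_kA$ satisfies $\|D_t\|\le B-1$ and $D_t\to(I-A)^{-1}$. All sufficiently large $M$ therefore satisfy $\|D_M\|\le1/8$ and $W_M\ge1/2$.

**The first round.** The path $p(\tau)=\tau v(\pi^{\tau/\epsilon})$ satisfies $\sigma(p(\tau))=\pi^{\tau/\epsilon}$ and is admissible from $0$. By Theorem 1, for $q$ close to $1$ and $M$ large, the first round ends at a policy with $\theta\le\theta_0$.

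**Later rounds.** Consider a round whose base policy has coordinates $(\xi_0,m_0)$ and size $\theta\le\theta_0$. Its iterates satisfy, entrywise,

$$\xi_t=\xi_0+\frac1\epsilon\sum_{k=1}^tw_k\,g(\xi_{t-k},m_{t-k}),\qquad m_t=m_0\exp\Big(\frac1\epsilon\sum_{k=1}^tw_k\,g^\circ(\xi_{t-k},m_{t-k})\Big).$$

We show by induction that $\|\xi_t\|\le B\theta$ and $\|m_t\|\le\theta/c$. Both hold at $t=0$. If they hold before time $t$, all earlier iterates satisfy $\|\xi\|,\|m\|\le r$. Hence

$$\|m_t\|\le e^{-\Delta W_t/\epsilon}\,\theta/c.$$

Applying (6) to $\xi_t-\xi_0$ with $\delta=0$ gives

$$\xi_t=D_t\xi_0+\frac1\epsilon\sum_{k=1}^tR_k\big(g(\xi_{t-k},m_{t-k})-G\xi_{t-k}\big).$$

It follows that $\|\xi_t-D_t\xi_0\|\le\Gamma C_1(B^2\theta^2+\theta/c)\le\theta/4$, which closes the induction.

At $t=M$ we obtain $\|\xi_M\|\le3\theta/8$ and $c\|m_M\|\le\theta/2$. So each round after the first at least halves $\theta$, and every iterate within the round has size at most $B\theta$. The map from coordinates to policies is Lipschitz, which proves the rate.

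**The special case.** If $\chi_*=0$, let $\pi^\beta$ be the unique rest-point policy for $\epsilon=1/\beta$, with $\pi^0=\pi_{init}$. This curve is continuous by the proof of Theorem 2(b) with $y_0=0$. By Lemma 1 all its limit points as $\beta\to\infty$ are NEs, so it converges when the NE is unique. $\square$

### B.6 PROOF OF THEOREM 4

*Proof.* As in B.3(c), every full-support policy is the rest-point policy for some base policy. By (5), identity (8) therefore holds for each $\alpha=(s/\epsilon)e^{-\mathrm i\pi/n}$ with $s\in(0,1]$, where $\psi$ depends on $\alpha$ and $\psi(0)=1$.

Solving (8) gives $\hat w=(1-\psi)/(1-\alpha\psi)$, so $\hat w$ extends meromorphically to $|\zeta|<1/\rho$. All the identities (8) persist there, and they show that $\hat w$ never equals $1/\alpha$. Thus $\hat w$ omits the ray

$$\mathcal R=\{se^{\mathrm i\pi/n}:s\ge\epsilon\}.$$

It has no pole, since near a pole it would take every sufficiently large value.

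Schwarz's lemma and Koebe's quarter theorem give the following standard fact. An analytic map $\phi$ from a disk of radius $\delta$ about $\zeta$ into a simply connected domain $U\ne\mathbb C$ satisfies $\delta|\phi'(\zeta)|\le4\operatorname{dist}(\phi(\zeta),\partial U)$.

Take $U=\mathbb C\setminus\mathcal R$. A real number $s\ge\epsilon$ lies within $s\pi/n$ of $\mathcal R$. Let $\zeta_0$ be the last point of $[0,1]$ at which $\hat w=\epsilon$. Then $\hat w\ge\epsilon$ on $[\zeta_0,1]$, and

$$\log\frac1\epsilon=\int_{\zeta_0}^1\frac{\hat w'}{\hat w}\,d\zeta\le\frac{4\pi}n\int_0^1\frac{d\zeta}{1/\rho-\zeta}=\frac{4\pi}n\log\frac1{1-\rho}.$$

For the upper bound, $J$ has an $n$-dimensional kernel and $n$ distinct nonzero eigenvalues, so it is diagonalizable. Use the maximum norm in an eigenbasis at the rest point. By (5), $L_r\le1/\epsilon$ and $\kappa_r\le1/\sin(\pi/n)\le n/2$. Hence $\Lambda=61n/\epsilon$ satisfies (7) for every base policy. Finally, $\rho=q^{1/4}$ satisfies $\log\frac1{1-\rho}\le\Lambda+\log4$. $\square$
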